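\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\step}[1]{\medskip\noindent\underline{#1}\par\nobreak\smallskip}

\title{A Short Derivation of the 38 Classes\\ of Non-Hermitian Random Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that minimal ensembles of complex matrices fall into
the 38 symmetry classes of Bernard and LeClair, when the symmetries are
unitarily implemented and $h$ is identified with $ih$. All but five of the
classes are labelled by $2\times2$ tables of signs and zeros, taken up to
transposition. We also find all matrix realizations of the symmetries, and
check that each class occurs for a minimal ensemble with no further symmetry.
\end{abstract}

Hermitian random matrices were sorted into three symmetry classes by Dyson
\cite{Dyson} and into ten by Altland and Zirnbauer \cite{AZ}. For complex
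matrices, transposition and complex conjugation are different operations, and
Bernard and LeClair \cite{BL} found 38 classes. They listed the groups
generated by each combination of symmetries and removed the repetitions. Later
derivations also go by cases, arranged by the symmetries present \cite{ZL,AGU}
or by the number of generators \cite{KSUS,Shiozaki}. Two are particularly
short. Kawabata, Shiozaki, Ueda and Sato \cite{KSUS} count $5+6+15+12$ classes,
identifying equivalent cases by inspection. S\'a \cite{Sa} labels a class by
the squares of its antiunitary symmetries, notes that there cannot be exactly
three of these, and treats one, two and four of them in turn; see also
\cite{SRP}. We borrow this label, and the use of a group of eight types of
symmetry, which is explicit in \cite{Shiozaki}.

The purpose of this note is to do without the lists of cases. Writing $h=A+iB$
places the four squares in a $2\times2$ table, which $h\to ih$ simply
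transposes. A single triangular identity shows that the table determines the
group. The number 38 then comes from counting $2\times2$ matrices, much as
$10=3^2+1$ in the hermitian case \cite{RSFL}. One further argument replaces the
list of realizations. Only linear algebra is used.

\section{What is being classified?}

The rules are those of \cite{BL}, rewritten so that all symmetries take the
same form.

\step{(i) The symmetries.}
A symmetry of a complex $n\times n$ matrix $h$ is a relation
$h=\pm u\,h^{\#}u^{-1}$, where $u$ is unitary and $h^{\#}$ is $h$, its adjoint
$h^\dagger$, its transpose $h^T$ or its complex conjugate $h^*$. Let $\kappa$
be complex conjugation on $\mathbb C^n$. Put $U=u$ in the first two cases and
$U=u\kappa$ in the last two. Write $h=A+iB$ with $A,B$ hermitian. Since
$A^T=A^*$ and $B^T=B^*$, the eight relations become
\begin{equation}\label{sym}
 UAU^{-1}=aA,\qquad UBU^{-1}=bB,\qquad a,b=\pm .
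\end{equation}
The names used in \cite{BL} are as follows, a prime indicating an extra minus
sign.
\begin{center}
\begin{tabular}{cll}
\hline
$(a,b)$ & $U$ linear & $U$ antilinear\\
\hline
$(+,+)$ & trivial: $h=uhu^{-1}$ & $C$: $h=ch^Tc^{-1}$\\
$(-,-)$ & $P$: $h=-php^{-1}$ & $C'$: $h=-ch^Tc^{-1}$\\
$(+,-)$ & $Q$: $h=qh^\dagger q^{-1}$ & $K$: $h=kh^*k^{-1}$\\
$(-,+)$ & $Q'$: $h=-qh^\dagger q^{-1}$ & $K'$: $h=-kh^*k^{-1}$\\
\hline
\end{tabular}
\end{center}
From now on a symmetry is a triple $(U,a,b)$ with $U$ unitary or antiunitary,
often denoted just by $U$. Triples multiply componentwise. The \emph{type} of a
triple is its place in the table above, so the types form a group
$\mathbb Z_2^3$. The \emph{phases} $(e^{i\theta},+,+)$ are symmetries of every
matrix.

\step{(ii) The ensembles.}
A symmetry of an ensemble is one shared by all its matrices. The ensemble is
\emph{minimal} if only phases have trivial type among its symmetries, that is,
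if no other unitary commutes with all its matrices. Likewise we call a group
$\Gamma$ of triples \emph{minimal} if its elements of trivial type are exactly
the phases. Any family of symmetries of a minimal ensemble generates, with the
phases, a minimal group.

In a minimal group two elements of the same type differ by a phase, and all
squares and commutators are phases. So the transformations of $h$ are commuting
involutions, and we need not assume this. The ensemble attached to $\Gamma$ is
the real vector space $E_\Gamma$ of all matrices having these symmetries, with
the gaussian weight $\exp(-\Tr hh^\dagger)$. The weight plays no role below.

\step{(iii) The equivalences.}
Two minimal groups are \emph{isomorphic} if some group isomorphism between them
preserves types and fixes each phase. In other words, they have generators of
the same types obeying the same relations. The substitution $h\to ih$ sends
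$(A,B)$ to $(-B,A)$, so it exchanges $a$ and $b$. Two groups are in the same
\emph{class} if they are isomorphic, either as they stand or after this
exchange. The size $n$ and the signatures of $p$ and $q$ belong to the
realization, not to the class.

\medskip\noindent\textbf{Theorem.} {\itshape
\textup{(a)} There are exactly 38 classes of minimal groups.

\textup{(b)} Up to a unitary change of basis, all their realizations are given
by the normal forms \eqref{one}--\eqref{pauli} below.

\textup{(c)} Let $\Gamma$ be a minimal group with $n>8$, and suppose $\Tr p=0$
if $\Gamma$ has an element $p$ of type $P$. Then $\Gamma$ is the group of all
symmetries of $E_\Gamma$, which is therefore minimal. Every class contains such
a $\Gamma$.}

\medskip
Parts (a) and (b) are the classification of \cite{BL}, with arbitrary
signatures allowed. Part (c) is a supplement, not needed for the other two. It
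shows that minimal ensembles fall into exactly these 38 classes.

\section{The classes as symmetry groups.}

Let $\Gamma$ be a minimal group. We reduce its relations to a few signs. That
every choice of these signs occurs will be seen in Section 3.

\step{Linear symmetries.}
The pairs $(a,b)$ of the linear elements of $\Gamma$ form a subgroup $L$ of
$\{\pm\}^2$, of order $2^d$ with $d\le2$. Fix a basis for each such subgroup,
starting with $(-,-)$ when possible, and lift the basis of $L$ to linear
elements $S_j\in\Gamma$, $1\le j\le d$. After adjusting their phases,
\begin{equation}\label{lin}
 S_j^2=1,\qquad S_1S_2=\omega S_2S_1 .
\end{equation}
Here $\omega=\pm$, because $S_1^2$ commutes with $S_2$. It is the commutator of
any two linear elements of distinct non-trivial types. Relations involving
absent generators are omitted, and we set $\omega=+$ if $d<2$.

If $\Gamma$ has no antilinear element, it is determined by $L$ and $\omega$.
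This gives six groups: no symmetry, $P$, $Q$, $Q'$, and two with $d=2$. The
exchange swaps $Q$ with $Q'$ and fixes the others, leaving five classes.

\step{Antilinear symmetries.}
If $T\in\Gamma$ is antilinear, $T^2$ is a phase commuting with $T$, so
$T^2=\pm1$. As $(e^{i\theta}T)^2=T^2$, the sign depends only on the type of
$T$. Let $\eta_{ab}$ be the square of the antilinear elements with signs
$(a,b)$, or $0$ if there are none, and form the table
\[
 \eta=\begin{pmatrix}\eta_{++}&\eta_{+-}\\ \eta_{-+}&\eta_{--}\end{pmatrix}.
\]
Isomorphic groups have the same table, and the exchange transposes it. We claim
that
\begin{quote}\itshape
the minimal groups with an antilinear element correspond bijectively, up to
isomorphism, to the non-zero tables with entries $0,\pm1$ that do not have
exactly one zero.
\end{quote}
Indeed, the support of $\eta$ is a coset of $L$, and it determines $L$. The
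cosets of subgroups of $\{\pm\}^2$ are precisely its subsets with one, two or
four elements. Fix such a support and a point in it, and take an antilinear
$T\in\Gamma$ at that point. Since $TS_jT^{-1}$ has the type of $S_j$ and
squares to $1$, it is $\pm S_j$. Thus
\begin{equation}\label{anti}
 T^2=\tau,\qquad TS_j=\chi_jS_jT,\qquad \tau,\chi_j=\pm .
\end{equation}
Each element of $\Gamma$ is uniquely a product
$e^{i\theta}S_1^\alpha S_2^\beta T^\gamma$ with exponents $0$ or $1$, so
\eqref{lin} and \eqref{anti} determine $\Gamma$. The non-zero entries of $\eta$
are
\begin{equation}\label{key}
 T^2=\tau,\qquad (S_jT)^2=\chi_j\tau,\qquad
 (S_1S_2T)^2=\omega\chi_1\chi_2\tau .
\end{equation}
Each entry brings in exactly one new sign. Hence the choices of signs in the
relations correspond bijectively to the ways of filling the support with
$\pm1$, which proves the claim.

Of the $3^4$ tables, $4\cdot2^3$ have exactly one zero and one vanishes, which
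leaves $48$. Of the $3^3$ symmetric tables, $2\cdot2^2$ have exactly one zero
and one vanishes, which leaves $18$. Counting up to transposition and adding
the five linear classes, we obtain
\[
 \frac{48+18}{2}+5=38 .
\]

Without the exchange the count is the known $48+6=54$ \cite{AGU,Sa,Shiozaki}.
For comparison only, here is how the groups tabulated in \cite{BL} are sorted
by the support of $\eta$.
\begin{center}
\begin{tabular}{llc}
\hline
Generators & Support of $\eta$ & Classes\\
\hline
none; $P$; $Q$; $P$ and $Q$ & empty & $1+1+1+2$\\
$C$ or $C'$ & one diagonal entry & $4$\\
$K$ & one off-diagonal entry & $2$\\
$P$ and $C$ & the diagonal & $4$\\
$P$ and $K$ & the antidiagonal & $3$\\
$Q$ and one of $C,C'$ & a row or a column & $8$\\
$P$, $Q$ and $C$ & all four entries & $12$\\
\hline
\end{tabular}
\end{center}

\section{Matrix realizations of the classes.}

We now find all solutions of \eqref{lin} and \eqref{anti} with $S_j$ unitary
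and $T$ antiunitary, for any choice of signs. Once the types are attached, a
solution generates with the phases a minimal group. This is because every
product reduces to $e^{i\theta}S_1^\alpha S_2^\beta T^\gamma$, which has
trivial type only when the exponents vanish.

\step{Commuting linear symmetries, $\omega=+$.}
The argument is the classical one of Kramers and Wigner \cite{Wigner}. Take a
unit vector $e$ with $S_je=s_je$, $s_j=\pm1$. If there is no $T$, it spans an
invariant line. Otherwise $Te$ is a joint eigenvector with eigenvalues
$\chi_js_j$.

If $\tau$ and all $\chi_j$ are $+$, then $T$ fixes $e+Te$, and it fixes $ie$ if
this sum vanishes. Either way we get an invariant line on which
\begin{equation}\label{one}
 S_j=s_j,\qquad T=\kappa .
\end{equation}
If one of these signs is $-$, then $Te\perp e$. Indeed, either the two vectors
have different eigenvalues, or $\tau=-$ and
$\langle e,Te\rangle=\langle T^2e,Te\rangle=-\langle e,Te\rangle$. In the basis
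$e,Te$ of their span,
\begin{equation}\label{two}
 S_j=s_j\begin{pmatrix}1&0\\0&\chi_j\end{pmatrix},\qquad
 T=\begin{pmatrix}0&\tau\\1&0\end{pmatrix}\kappa .
\end{equation}
The orthogonal complement is invariant, so by induction every solution is a
direct sum of blocks \eqref{one}, with $T$ omitted if absent, or of blocks
\eqref{two}. Conversely, these blocks satisfy the relations for all $s_j$.
Starting from $Te$ instead of $e$ replaces $(s_j)$ by $(\chi_js_j)$ in
\eqref{two}. Hence two solutions are unitarily equivalent exactly when their
joint eigenspaces have the same dimensions.

\step{Anticommuting linear symmetries, $\omega=-$.}
Now $S_2$ exchanges the two eigenspaces of $S_1$. Thus
$\mathbb C^n=\mathbb C^2\otimes W$ with $S_1=\sigma_z\otimes1$ and
$S_2=\sigma_x\otimes1$, where $\sigma_x,\sigma_y,\sigma_z$ are the Pauli
matrices. Exactly one of the real matrices $R=1,\sigma_x,\sigma_z,i\sigma_y$
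satisfies $R\sigma_z=\chi_1\sigma_zR$ and $R\sigma_x=\chi_2\sigma_xR$. The
relations $TS_j=\chi_jS_jT$ say that the linear operator
$T\kappa\,(R\otimes1)^{-1}$ commutes with both $S_j$, so that it acts on $W$
alone. Therefore $T=R\kappa\otimes J$ with $J$ antiunitary, and the remaining
relation reads $J^2=\tau R^2=\pm1$. The previous case, with $d=0$, puts $J$ in
normal form. We get
\begin{equation}\label{pauli}
 S_1=\sigma_z\otimes1,\quad S_2=\sigma_x\otimes1,\quad
 T=\begin{cases}(R\otimes1)\,\kappa&\text{if }R^2=\tau,\\
 (R\otimes i\sigma_y\otimes1)\,\kappa&\text{if }R^2=-\tau,\end{cases}
\end{equation}
again with $T$ omitted if absent. These operators satisfy the relations, and
$n$ is the only invariant.

Every choice of signs has now been realized, so parts (a) and (b) are
proved.\footnote{The explicit matrices displayed in \cite{BL} form a list of 43
entries, which does not quite match the 38 groups; compare \cite{ZL,KSUS}. The
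table $\eta$ locates the difference. Five entries with $q=1$ repeat a class
with another signature. The entries with $p=\sigma_z\otimes1$,
$q=\sigma_x\otimes1$ and $c=1$ or $1\otimes i\sigma_y$ are listed for both $C$
and $C'$, although these have transposed tables. The two classes
$\eta=\pm\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ are
absent. So $43-5-2+2=38$.}

\step{Absence of further symmetries.}
To prove (c), let a triple $f=(U,a,b)$ act on pairs of hermitian matrices by
$\rho(f)(A,B)=(aUAU^{-1},bUBU^{-1})$. This is a real representation in which
phases act trivially. On complex matrices, the maps $X\mapsto uXu^\dagger$ and
$X\mapsto uX^Tu^\dagger$ have traces $|\Tr u|^2$ and $\Tr uu^*$. So the trace
of $\rho(f)$ is
\[
 t(f)=\begin{cases}(a+b)\,|\Tr U|^2&\text{if $U$ is linear},\\
 (a+b)\Tr U^2&\text{if $U$ is antilinear}.\end{cases}
\]
Let $g$ run over one element of each type present in $\Gamma$. The operator
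$\Pi=\sum_g\rho(g)$ takes its values in $E_\Gamma$. If $f$ is any symmetry of
$E_\Gamma$, then $\rho(f)\Pi=\Pi$, whence
\begin{equation}\label{trace}
 \sum_g t(fg)=\sum_g t(g).
\end{equation}
On each side the terms have distinct types, and only those with $a=b$
contribute. A term of type $P$ is at most $0$, and it vanishes on the right by
hypothesis. A term of type $C$ or $C'$ is at most $2n$ in modulus. The right
side is thus at least $2n^2-4n>4n$, so some $fg$ has trivial type.

Multiplying $f$ by an element of $\Gamma$, we may then assume that it has
trivial type and that $\Tr U=n-\delta$ with $0\le\delta\le n$. In the
Hilbert--Schmidt norm, $\|U-1\|^2=2\delta$. Now pass from the right side of
\eqref{trace} to the left, term by term. The trivial term drops by
$2n^2-2(n-\delta)^2\ge2n\delta$, and the $P$ term does not increase. If $g$ has
type $C$ or $C'$ and operator $T$, then $(UT)^2=UU'T^2$ with $U'=TUT^{-1}$, and
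this operator has real trace. So the corresponding term changes by at most
\[
 2\,(n-\Tr UU')=\|UU'-1\|^2\le\bigl(\|U-1\|+\|U'-1\|\bigr)^2=8\delta .
\]
Hence $2n\delta\le16\delta$. As $n>8$, this forces $U=1$, and so $f\in\Gamma$.
In fact no non-scalar matrix at all commutes with $E_\Gamma$: this space is
stable under $h\to h^\dagger$, so its commutant is spanned by unitaries.

Finally, the hypotheses of (c) can be met in every class. If $S_1$ has type
$P$, take the direct sum of any solution with the one in which $S_1$ is
replaced by $-S_1$. Then take enough copies to make $n>8$. Each of the 38
classes is therefore the exact symmetry class of a minimal gaussian ensemble.

\end{document}
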